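# A Morse–Sard Theorem for Semialgebraic $(n,\alpha)$-point-based Approximations and Convergence of the Extended Newton-type Method for Almost Every Right-hand Side

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $f:\Omega\subseteq\mathbb R^p\to\mathbb R^m$ admit an $(n,\alpha)$-point-based approximation, $0<\alpha\le 1$, whose models are locally Lipschitz and semialgebraic. Let $F$ be a set-valued mapping with closed semialgebraic graph of dimension $D\ge m$. The function $f$ itself need not be smooth, semialgebraic or stratifiable. We prove that, for all $y$ outside a set of zero Hausdorff measure in dimension $m-1+(D-m+1)/(n+\alpha)$, the mapping $(f+F)^{-1}$ is Lipschitz-like at every solution of $y\in f(x)+F(x)$, and the extended Newton-type method converges locally with order $n+\alpha$. In particular, the usual regularity hypothesis holds for almost every $y$ when $n+\alpha\ge D-m+1$. This threshold is exact. If the inequality is strict, $f$ is locally Lipschitz and the models have bounded complexity, then convergence for almost every $y$ persists even without the second axiom of point-based approximation. Both results rest on a Morse–Sard theorem in which Taylor polynomials are replaced by arbitrary Lipschitz semialgebraic germs, with no uniformity from point to point.

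## 1. Introduction

Complementarity problems, variational inequalities and constraint systems can all be written as generalized equations in the sense of Robinson [1]:

$$y\in f(x)+F(x).\tag{1}$$

Here $f:\Omega\subseteq\mathbb R^p\to\mathbb R^m$ is a function, $F:\mathbb R^p\rightrightarrows\mathbb R^m$ has closed graph, and $y$ is given.

For nonsmooth $f$, Robinson [2] proposed to replace the linearization at $u$ by a model $A(u,\cdot)$, called a point-based approximation. Dontchev [3] carried the idea over to (1), and Geoffroy and Piétrus [4] introduced approximations of order $n+\alpha$. Put

$$\mathcal M(x):=\{d:\ x+d\in\Omega,\ y\in A(x,x+d)+F(x+d)\}.$$

Rashid [5] and Khaton and Rashid [6] studied the following method.

> **Algorithm 1 (extended Newton-type method).** Fix $\eta\ge1$ and $x_0\in\Omega$. For $k=0,1,\dots$, choose $d_k\in\mathcal M(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,\mathcal M(x_k))$, and put $x_{k+1}:=x_k+d_k$.

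The convergence theorems in [3–6] assume that $(f+F)^{-1}$, or the inverse of its model, is Lipschitz-like. This property can seldom be checked in advance, so one would like to know that it typically holds. There are two classical settings in which it does.

The first is smooth. Sard's theorem [7] was sharpened by Bates [8] and Moreira [9], Whitney's example [10] shows that high smoothness is needed, and Azagra, Ferrera and Gómez-Gil [11] treat pointwise Taylor expansions. The second setting is that of mappings made of smooth pieces. Bolte et al. [12] and Ioffe [13] proved Sard theorems for stratifiable graphs, and Barbet et al. [14] did so for continuous selections of smooth maps; see also [15]. A function known only through a point-based approximation need not belong to either setting.

The closest idea is due to Yomdin [16, 17], who bounds critical values by approximating a map, *together with its derivative*, by polynomial or semialgebraic maps. A point-based approximation controls values to order $n+\alpha$, but slopes only to order $\alpha$. For polynomial models, Markov's inequality converts the first kind of control into the second. Semialgebraic models obey no such inequality, since an arbitrarily small bump can have slope one. A direct comparison of derivatives therefore makes no use of $n$.

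In the present paper we show that the full order $n+\alpha$ nevertheless governs the critical values. Let $\operatorname{gph}F$ be closed and semialgebraic of dimension $D\ge m$, and let $0<\alpha\le1$.

1. The Morse–Sard theorem, with its sharp Hausdorff exponent, holds on the set of points where a map agrees to order $n+\alpha$ with some Lipschitz semialgebraic germ. Criticality is defined through the directional derivative. The germ, its complexity and the constants may vary arbitrarily with the point (Theorem 1).
2. Suppose that $f$ has an $(n,\alpha)$-point-based approximation by locally Lipschitz semialgebraic models, and that $n+\alpha\ge D-m+1$. Then, for almost every $y$, the Lipschitz-like property holds at every solution and Algorithm 1 converges locally with order $n+\alpha$ (Theorem 2). Both conclusions can fail when $n+\alpha<D-m+1$ (Example 1).
3. Suppose that $n+\alpha>D-m+1$, that $f$ is locally Lipschitz, and that the models have bounded complexity. Then the convergence statement needs only the estimate on values (Theorem 3). The Lipschitz-like property itself may then fail for a set of $y$ of positive measure (Example 2).

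The new step is to differentiate the models with respect to their *parameters*, the base point included. The resulting functions form a finite-dimensional vector space, on which an extrapolation inequality takes the place of Markov's inequality.

Section 2 collects definitions and tools. Section 3 contains the three theorems. Section 4 applies them to composite functions and normal maps, and Section 5 gives the examples.

## 2. Preliminaries

Throughout, $n\ge1$ is an integer, $0<\alpha\le1$, and

$$s:=n+\alpha,\qquad t(\delta):=m-1+\frac{\delta-m+1}{s}.$$

Norms are Euclidean, $\mathbb B_r(x)$ is a closed ball, and $\mathcal H^\delta$ is Hausdorff outer measure. Cubes have sides parallel to the axes. The letter $C$ denotes constants that may change from line to line.

**Definition 1.** A mapping $\Gamma:\mathbb R^m\rightrightarrows\mathbb R^p$ is *Lipschitz-like* around $(\bar y,\bar x)\in\operatorname{gph}\Gamma$ if there is $M$ such that $\operatorname{dist}(x,\Gamma(y_2))\le M\|y_1-y_2\|$ for all $y_1,y_2$ near $\bar y$ and all $x\in\Gamma(y_1)$ near $\bar x$.

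**Definition 2** ([4, 6], up to normalization of the constant)**.** A map $A:\Omega\times\Omega\to\mathbb R^m$ is an *$(n,\alpha)$-point-based approximation* (PBA) for $f$ if there is $L$ such that, for all $u,v\in\Omega$:

(a) $\|f(v)-A(u,v)\|\le L\|u-v\|^{s}$;

(b) $A(u,\cdot)-A(v,\cdot)$ is Lipschitz on $\Omega$ with modulus $L\|u-v\|^\alpha$.

We say that $A$ has *semialgebraic models* if $\Omega$ is open and semialgebraic and each $A(u,\cdot)$ is locally Lipschitz and semialgebraic. The dependence on $u$ is not required to be semialgebraic.

A *semialgebraic family* consists of the fibers of one semialgebraic set or map. Having bounded complexity means belonging to one such family. All semialgebraic maps between two given spaces fall into countably many families. We use the following standard facts [18].

- Sets defined from semialgebraic data by first-order formulas are semialgebraic, and semialgebraic selections exist uniformly in families.
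- A semialgebraic set is a finite union of *cells*, that is, images of open cubes under semialgebraic analytic embeddings. If it has positive measure, it has interior points.
- A semialgebraic map on an open set is analytic off a set of lower dimension.
- In a family of functions of one variable, the number of intervals of monotonicity is bounded.

**Lemma 1.** *The following hold with constants depending only on the semialgebraic family and on $n$. Let $0<\delta\le R$.*

*(i) A set of dimension at most $j$ lying in a ball of radius $R$ can be covered by $C(R/\delta)^j$ balls of radius $\delta$.*

*(ii) A set $Y\subset\mathbb R^k$ lying in a ball of radius $R$ and containing no closed cube of side $\delta$ can be covered by $C(R/\delta)^{k-1}$ balls of radius $\delta$.*

*(iii) If $\|b\|\le\varepsilon$ on a cube $Q\subset\mathbb R^k$ of side $\delta$, then $\int_Q\|\partial_ib\|\le C\varepsilon\delta^{k-1}$.*

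*(iv) If $\|b\|\le1$ on the unit ball, then on some ball of radius $1/C$ inside it, $b$ is smooth and its derivatives up to order $n+1$ are bounded by $C$.*

*Proof.* Assertion (i) is the entropy bound of [17, Chapter 5]. For (ii), every grid cube of side $\delta$ that meets $Y$ also meets the boundary of $Y$, which has dimension less than $k$; now apply (i). For (iii), integrate over the intervals of monotonicity of each component along each line parallel to the $i$th axis.

For (iv), start with a fixed cube in the ball. By (iii) and Chebyshev's inequality, $b$ is $C^{n+1}$ with $\|Db\|\le C$ on a semialgebraic subset occupying at least half of that cube. By (ii), this subset contains a cube of side $1/C$. Repeat the argument there with $Db$, and so on. ∎

The next result is Puiseux's theorem with parameters [19], in its semialgebraic form.

**Lemma 2.** *Let $G$ be a bounded open semialgebraic set, and let $\psi$ be a bounded semialgebraic map on $(0,1)\times G$. There are a relatively closed, nowhere dense semialgebraic set $Z\subset G$ and an integer $q\ge1$ such that, near each point of $\{0\}\times(G\setminus Z)$, the map $\psi(\tau,w)$ is an analytic function of $(\tau^{1/q},w)$.*

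**Lemma 3.** *Let $V$ be a vector space of dimension at most $J$ of real functions on $[0,\tau_0]$ given by convergent power series in $\tau^{1/q}$. There is $C$ such that*

$$|w(0)|\le C\sum_{i=1}^J|w(r/i)|\qquad\text{for all }w\in V,\ 0<r\le1/C.$$

*Proof.* By elimination, $V$ has a basis $w_j(\tau)=\tau^{\beta_j}(1+o(1))$ with distinct exponents $\beta_j\ge0$. If $w=\sum c_jw_j$, then

$$w(r/i)=\sum_j\bigl(i^{-\beta_j}+o(1)\bigr)c_jr^{\beta_j}.$$

The generalized Vandermonde matrix $(i^{-\beta_j})$ has full column rank. Hence $|c_j|r^{\beta_j}\le C\sum_i|w(r/i)|$ for small $r$. Finally, $w(0)=c_j$ if some $\beta_j=0$, and $w(0)=0$ otherwise. ∎

**Lemma 4.** *A closed semialgebraic set $X$ is a countable union of cells $S$ with the following property. For each $\bar w\in S$ and each linear map $\ell:\mathbb R^m\to T_{\bar w}S$, there is a continuous map $\sigma(w,\tau)\in X$, defined for $w\in X$ near $\bar w$ and $\tau\in\mathbb R^m$ near $0$, such that*

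$$\sigma(w,\tau)=w+\ell\tau+o(\|\tau\|)\qquad\text{as }(w,\tau)\to(\bar w,0).$$

*Proof.* Each compact set $X\cap\mathbb B_k(0)$ has a semialgebraic Lipschitz stratification [20, 21]. For such a stratification, every vector tangent to a stratum extends to a Lipschitz vector field whose local flow preserves the strata. Intersect the strata with the open ball and divide them into cells.

Given $\bar w$ and $\ell$, extend the images under $\ell$ of the coordinate vectors in this way. Let $\sigma(w,\tau)$ be obtained from $w$ by following these $m$ flows successively for times $\tau_1,\dots,\tau_m$. The remainder is $O((\|w-\bar w\|+\|\tau\|)\|\tau\|)$. ∎

Moreira's theorem [9] states, in particular, that the critical values of a $C^{n,\alpha}$ map $\mathbb R^N\to\mathbb R^m$, $N\ge m$, form an $\mathcal H^{t(N)}$-null set. We need a pointwise form of it, obtained by a standard reduction (compare [11]). Call $u$ a *Taylor point* of $g$ if $g(u+v)=P_u(v)+O(\|v\|^s)$ for a polynomial map $P_u$ of degree at most $n$.

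**Lemma 5.** *Let $U\subseteq\mathbb R^N$ be open, $N\ge m$, and let $g:U\to\mathbb R^m$. If $T$ is a set of Taylor points at which $\operatorname{rank}Dg<m$, then $\mathcal H^{t(N)}(g(T))=0$.*

*Proof.* Split $T$ into countably many sets of small diameter on which the remainder estimate and the coefficients of $P_u$ are uniformly bounded. For $u,u'$ in one such set, the polynomials $P_u(\cdot-u)$ and $P_{u'}(\cdot-u')$ differ by $O(\|u-u'\|^s)$ on $\mathbb B_{\|u-u'\|}(u)$. Their $i$th derivatives at $u$ therefore differ by $O(\|u-u'\|^{s-i})$.

These jets extend to the closure of the set, and Whitney's extension theorem [22, Chapter VI] realizes them by a $C^{n,\alpha}$ map. Apply Moreira's theorem to that map. ∎

## 3. Convergence Analysis

### 3.1. Critical values of maps with semialgebraic expansions

In this subsection $U\subseteq\mathbb R^N$ is open, $g:U\to\mathbb R^m\times\mathbb R^{m'}$ is an arbitrary map, and $\pi$ is the projection onto $\mathbb R^m$. The case $m'=0$ is allowed. The extra components will later be used to impose constraints.

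**Definition 3.** The map $g$ has a *semialgebraic expansion of order $s$* at $u$ if

$$g(u+v)=g(u)+\phi(v)+O(\|v\|^s)$$

for some Lipschitz semialgebraic map $\phi$ defined near $0$, with $\phi(0)=0$.

In that case $g'(u;v):=\lim_{\tau\downarrow0}\phi(\tau v)/\tau$ exists and is Lipschitz in $v$, and $g(u+v)=g(u)+g'(u;v)+o(\|v\|)$. The set

$$\mathcal L(u):=\{l:\ g'(u;v+\tau l)=g'(u;v)+\tau g'(u;l)\ \text{ for all }v\in\mathbb R^N,\ \tau\in\mathbb R\}$$

is a subspace on which $g'(u;\cdot)$ is linear. We call $u$ *critical* if $\pi g'(u;\mathcal L(u))\ne\mathbb R^m$.

At a point of differentiability this means $\operatorname{rank}D(\pi g)(u)<m$. The following lemma is the core of the paper.

**Lemma 6.** *Let $K$ be a set of critical points at which $g$ has semialgebraic expansions of order $s$. If $\delta\ge m$ and $\mathcal H^\delta(K)=0$, then $\mathcal H^{t(\delta)}(\pi g(K))=0$.*

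*Proof. Step 1: reduction to one family.* Composing with the projection onto a small ball, we may take each $\phi$ to be defined and Lipschitz on $\mathbb R^N$. We are free to split $K$ into countably many pieces.

We may thus assume that there are a constant $C_0$ and a semialgebraic family $\phi_\theta=\phi(\theta,\cdot)$, $\theta\in\Theta$, of $C_0$-Lipschitz maps, each vanishing and critical at $0$, such that every $u\in K$ has a parameter $\theta_u$ with

$$\|g(u+v)-g(u)-\phi_{\theta_u}(v)\|\le C_0\|v\|^s\qquad(\|v\|\le1/C_0).\tag{2}$$

Here we used that criticality is a first-order condition on $\theta$. After cell decomposition and reparametrization, $\Theta$ is bounded and open in some $\mathbb R^e$, $e\ge0$.

Let $B$ be the open unit ball of $\mathbb R^N$. Apply Lemma 2 to $\psi(\tau,\theta,v):=\phi(\theta,\tau v)/\tau$, obtaining $Z\subset\Theta\times B$. The set of $\theta$ whose fiber $Z_\theta$ has interior points has dimension less than $e$, and so does its closure. That closure is dealt with by induction on $e$. We may therefore assume that every $Z_\theta$ is nowhere dense.

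*Step 2: an inequality for variations of the model.* Consider the models $v\mapsto z+\phi_\theta(v-x)$ with parameters $(\theta,x,z)$. For fixed $\theta$ and a velocity $\zeta=(\dot\theta,\dot x,\dot z)$, put

$$W_\zeta(v):=\dot z+D_\theta\phi(\theta,v)\dot\theta-D_v\phi(\theta,v)\dot x$$

if $\phi$ is differentiable at $(\theta,v)$, and $W_\zeta(v):=0$ otherwise. Write $\phi'$ for the directional derivative of $\phi_\theta$ at $0$, and $\mathcal L$ for the corresponding subspace in Definition 3. Choose a unit vector $\nu\in\mathbb R^m$ orthogonal to $\pi\phi'(\mathcal L)$.

Let $v\in B\setminus Z_\theta$. For small $\tau>0$ we have $D_v\phi(\theta,\tau v)=D_v\psi(\tau,\theta,v)$ and $D_\theta\phi(\theta,\tau v)=\tau D_\theta\psi(\tau,\theta,v)$. Hence $W_\zeta(\tau v)$ is a convergent power series in $\tau^{1/q}$ with constant term $\dot z-D\phi'(v)\dot x$. As $\zeta$ varies, each component ranges over a space of dimension at most $J:=1+e+N$. Lemma 3 gives

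$$\|\dot z-D\phi'(v)\dot x\|\le C\sum_{i=1}^J\|W_\zeta(rv/i)\|\qquad(0<r\le1/C),\tag{3}$$

where $C$ depends on $\theta$ and $v$, but not on $\zeta$ or $r$.

Let $\mathcal L_0$ be the space of vectors $l$ for which $D\phi'(v)l$ is independent of $v\in B\setminus Z_\theta$. Since $\phi'$ is Lipschitz and positively homogeneous, such an $l$ belongs to $\mathcal L$, and the common value is $\phi'(l)$. Choose $v_0,\dots,v_N\in B\setminus Z_\theta$ with

$$\bigcap_j\ker\bigl(D\phi'(v_j)-D\phi'(v_0)\bigr)=\mathcal L_0 .$$

This equality persists for nearby tuples, because the intersection always contains $\mathcal L_0$ and its dimension is upper semicontinuous.

For any such tuple, the equations $\dot z=D\phi'(v_j)\dot x$, $0\le j\le N$, imply $\dot x\in\mathcal L$ and $\dot z=\phi'(\dot x)$, hence $\langle\nu,\pi\dot z\rangle=0$. By linear algebra, $|\langle\nu,\pi\dot z\rangle|\le C\sum_j\|\dot z-D\phi'(v_j)\dot x\|$ for all $(\dot x,\dot z)$. Together with (3), this shows that every tuple in some open set satisfies, for some integer $k$,

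$$|\langle\nu,\pi\dot z\rangle|\le k\sum_{j=0}^N\sum_{i=1}^J\|W_\zeta(rv_j/i)\|\qquad\text{for all }\zeta\text{ and }0<r\le1/k.\tag{4}$$

For fixed $k$, the tuples satisfying (4) form a semialgebraic set. One of these sets has positive measure, and so has interior points.

Let $\Theta_k$ consist of those $\theta$ for which there are a unit vector $\nu$ and balls $B_0,\dots,B_N\subset B$ of radius $1/k$ such that (4) holds whenever $v_j\in B_j$. The sets $\Theta_k$ are semialgebraic, and we have shown that they cover $\Theta$. Splitting $K$ again, we assume that all $\theta_u$ lie in one $\Theta_k$. Averaging (4) over the $v_j$ gives

$$|\langle\nu,\pi\dot z\rangle|\le Cr^{-N}\int_{\mathbb B_r(0)}\|W_\zeta(v)\|\,dv\qquad(\theta\in\Theta_k,\ 0<r\le1/k).\tag{5}$$

Here $\nu$ depends on $\theta$, but $C$ does not.

*Step 3: the values coming from one ball form a thin set.* Fix $u\in K$ and a small $r>0$. Put

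$$a(v):=g(u)+\phi_{\theta_u}(v-u),\qquad\varepsilon:=C_0(2^s+3^s)r^s.$$

Let $Y$ be the set of all $\pi z$ for which there are $\theta\in\Theta_k$ and $x\in\mathbb B_r(u)$ with

$$\|z+\phi_\theta(v-x)-a(v)\|\le\varepsilon\qquad\text{for all }v\in\mathbb B_{2r}(u).\tag{6}$$

By (2), $Y$ contains $\pi g(K\cap\mathbb B_r(u))$. Taking $v=x$ shows that $Y$ lies in a ball of radius $Cr$. Treating $u$, $g(u)$, $\theta_u$, $r$ and $\varepsilon$ as independent parameters, we see that $Y$ belongs to one semialgebraic family.

Select, uniformly in this family, a semialgebraic solution $(\theta(y),x(y),z(y))$ of (6) with $\pi z(y)=y$ for $y\in Y$. Define

$$b(y,v):=z(y)+\phi_{\theta(y)}(v-x(y))-a(v),$$

so that $\|b\|\le\varepsilon$ on $Y\times\mathbb B_{2r}(u)$.

Suppose that $Y$ contains a cube $Q$ of side $\lambda$. The selection is differentiable at almost every $y\in Q$. At such a point, take the vector $\nu$ belonging to $\theta(y)$, choose $i$ with $|\nu_i|\ge m^{-1/2}$, and let $\zeta$ be the $i$th partial derivative of the selection. Then $\langle\nu,\pi\dot z\rangle=\nu_i$. By the chain rule, $W_\zeta(v-x(y))=\partial_{y_i}b(y,v)$ wherever $\phi$ is differentiable at $(\theta(y),v-x(y))$, and elsewhere the left side is zero. Thus (5) yields

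$$1\le Cr^{-N}\int_{\mathbb B_{2r}(u)}\sum_{i=1}^m\|\partial_{y_i}b(y,v)\|\,dv\qquad\text{for almost every }y\in Q.$$

Integrate over $Q$, exchange the integrals, and apply Lemma 1(iii) to $b(\cdot,v)$. This gives $\lambda^m\le C\varepsilon\lambda^{m-1}$, that is, $\lambda\le Cr^s$.

*Step 4: covering.* We finish with a count of the kind used by Yomdin [16]. By Lemma 1(ii), the set $\pi g(K\cap\mathbb B_r(u))$ is covered by $Cr^{(1-s)(m-1)}$ balls of radius $Cr^s$. The sum of the $t(\delta)$th powers of their diameters is at most

$$Cr^{\,st(\delta)-(s-1)(m-1)}=Cr^\delta .$$

Since $\mathcal H^\delta(K)=0$, we can cover $K$ by small balls centered in $K$ with $\sum r^\delta$ arbitrarily small. The lemma follows. ∎

**Lemma 7.** *Almost every point at which $g$ has a semialgebraic expansion of order $s$ is a Taylor point.*

*Proof.* Put $\Delta(u,r):=\inf_P\sup_{\mathbb B_r(u)}\|g-P\|$, where $P$ runs over polynomial maps of degree at most $n$.

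Suppose that $\Delta(u,r)=O(r^s)$. Take nearly optimal polynomials for the radii $2^{-j}$ and expand them at $u$. The coefficients of degree $i$ of consecutive polynomials differ by $O(2^{-j(s-i)})$. Since $i\le n<s$, the polynomials converge, and their limit shows that $u$ is a Taylor point.

Now let $g$ have an expansion $\phi$ at a point $u$ that is not a Taylor point. The analogue of $\Delta$ for $\phi$ is a semialgebraic function of $r$, and it differs from $\Delta(u,r)$ by $O(r^s)$. Hence $\Delta(u,r)\sim cr^\beta$ for some $c>0$ and some rational $\beta<s$. These points therefore form a countable union of sets $K$ on each of which (2) holds with one semialgebraic family and

$$C_0^{-1}r^\beta\le\Delta(u,r)\le C_0r^\beta\qquad(u\in K,\ r\le1/C_0).\tag{7}$$

Let $u\in K$ and let $r$ be small. For a suitable polynomial $P$ of degree at most $n$, the map $v\mapsto r^{-\beta}(\phi_{\theta_u}(rv)-P(rv))$ is bounded by $C$ on the unit ball. It belongs to one semialgebraic family. By Lemma 1(iv), Taylor's formula and (2), there is a ball $B'\subset\mathbb B_r(u)$ of radius $r/C$ such that

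$$\Delta(u',\lambda r)\le C\lambda^{n+1}r^\beta+C_0r^s\qquad(u'\in B',\ 0<\lambda\le1/C).$$

Recall that $\beta<s\le n+1$. Fixing first a small $\lambda$ and then taking $r$ small makes the right side less than $C_0^{-1}(\lambda r)^\beta$. By (7), $B'$ is disjoint from $K$. Thus no point of $K$ is a point of outer density one, and $K$ is null by Lebesgue's density theorem. ∎

**Theorem 1.** *Let $U\subseteq\mathbb R^N$ be open, $N\ge m$, and let $g:U\to\mathbb R^m\times\mathbb R^{m'}$ be any map. Let $K$ be the set of points at which $g$ has a semialgebraic expansion of order $n+\alpha$ and which are critical in the sense of Definition 3. Then*

$$\mathcal H^{\,m-1+\frac{N-m+1}{n+\alpha}}\bigl(\pi g(K)\bigr)=0 .$$

*Proof.* Apply Lemma 5 to $\pi g$ on the Taylor points in $K$. The rest of $K$ is Lebesgue null by Lemma 7, so Lemma 6 applies to it with $\delta=N$. ∎

### 3.2. The extended Newton-type method

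From now on $X:=\operatorname{gph}F$ is closed and semialgebraic of dimension $D\ge m$. For $w=(x,z)\in\Omega\times\mathbb R^m$, put

$$h(w):=f(x)+z,\qquad h_u(w):=A(u,x)+z .$$

Solutions of (1) correspond to points $w\in X$ with $h(w)=y$.

A locally Lipschitz map $f$ is *strictly differentiable at $x$ in the direction $l$* if $(f(x'+\tau l)-f(x'))/\tau$ has a limit as $x'\to x$ and $\tau\to0$. The limit is then unchanged if $l$ is replaced by $l'\to l$. Consequently this notion obeys the chain rule.

The following lemma is the only place where axiom (b) is used.

**Lemma 8.** *Let $f$ have an $(n,\alpha)$-PBA with semialgebraic models. Then $f$ is locally Lipschitz. Moreover, there is a countable collection of cells such that each $x\in\Omega$ lies in one of them, say $\Sigma$, with $f$ strictly differentiable at $x$ in every direction of $T_x\Sigma$.*

*Proof.* Put $R:=f-A(x,\cdot)$. Comparing both terms with $A(v',\cdot)$ gives

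$$\|R(v)-R(v')\|\le L\|v-v'\|^s+L\|v'-x\|^\alpha\|v-v'\|.$$

Thus $R$ has strict derivative zero at $x$, as in [3, Lemma 2] and [6, Lemma 2]. It suffices to treat $A(x,\cdot)$ in place of $f$.

Let $(u_j)$ be dense in $\Omega$. By the projection formula of [12], there is a finite partition $\mathcal S_j$ of $\Omega$ into cells on which the following holds: at each point, all Clarke subgradients of a given component of $A(u_j,\cdot)$ have the same restriction to the tangent space of the cell. By Lebourg's mean value theorem and upper semicontinuity of the subdifferential, $A(u_j,\cdot)$ is strictly differentiable in these tangent directions. We may assume that $\mathcal S_{j+1}$ refines $\mathcal S_j$.

The tangent spaces at $x$ of the successive cells containing $x$ decrease, so they stabilize at some $T_x\Sigma$. Every $A(u_j,\cdot)$ is strictly differentiable at $x$ in the directions of $T_x\Sigma$. Along a subsequence with $u_j\to x$, their difference quotients converge uniformly to those of $A(x,\cdot)$, by (b). Hence $A(x,\cdot)$ has the same property. ∎

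Call $\bar w\in X\cap(\Omega\times\mathbb R^m)$ *weakly regular* if there are a cell $S\ni\bar w$ from Lemma 4 and a linear map $\ell:\mathbb R^m\to T_{\bar w}S$ such that

$$h(w+\ell\tau)-h(w)=\tau+o(\|\tau\|+\|w-\bar w\|)\qquad\text{as }(w,\tau)\to(\bar w,0).\tag{8}$$

Call it *regular* if (8) holds with remainder $o(\|\tau\|)$.

**Lemma 9.** *Let $f$ be locally Lipschitz, and let $A$ satisfy (a) with each $A(u,\cdot)$ continuous. Let $\bar w=(\bar x,\bar z)$ be weakly regular. There are a constant $M$ and a nonnegative function $\rho(w)=o(\|w-\bar w\|)$, with $\rho(\bar w)=0$, such that the following holds. For all $w=(x,z)\in X$, $u$ and $y$ close to $\bar w$, $\bar x$ and $h(\bar w)$ respectively, there is $w'\in X$ with*

$$h_u(w')=y,\qquad\|w'-w\|\le M\bigl(\|h(w)-y\|+\|u-x\|^s+\rho(w)\bigr).$$

*If $\bar w$ is regular, one may take $\rho=0$.*

*Proof.* Take $\sigma$ from Lemma 4. For a small fixed $\tau_0>0$, put

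$$\rho(w):=\sup_{\|\tau\|\le\tau_0}\Bigl(\|h(\sigma(w,\tau))-h(w)-\tau\|-\tfrac14\|\tau\|\Bigr)_+ .$$

By (8), only $\|\tau\|\le\|w-\bar w\|$ contributes when $w$ is near $\bar w$. Hence $\rho$ has the stated properties, and it vanishes in the regular case. By (a), for small $\tau$,

$$\|h_u(\sigma(w,\tau))-h(\sigma(w,\tau))\|\le L(\|u-x\|+C\|\tau\|)^s\le2^sL\|u-x\|^s+\tfrac14\|\tau\|.$$

Let $R:=2(\|h(w)-y\|+2^sL\|u-x\|^s+\rho(w))$. The continuous map $\tau\mapsto\tau+y-h_u(\sigma(w,\tau))$ sends $\mathbb B_R(0)$ into itself. Brouwer's theorem gives a fixed point $\tau$, and $w':=\sigma(w,\tau)$ has the required properties. ∎

We say that Algorithm 1 *converges locally with order $s$* at a solution $\bar x$ if, for all $x_0$ near $\bar x$, every run can be continued indefinitely and converges to a solution $x^*$, with

$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^s).$$

**Theorem 2.** *Let $f$ have an $(n,\alpha)$-PBA with semialgebraic models, or, more generally, let $f=f_q\circ\dots\circ f_1$ where each $f_i$ has one. Let $F$ have a closed semialgebraic graph of dimension $D\ge m$. There is a set $E\subset\mathbb R^m$ with $\mathcal H^{t(D)}(E)=0$ such that, for every $y\notin E$ and every solution $\bar x$ of (1):*

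*(i) $(f+F)^{-1}$ is Lipschitz-like around $(y,\bar x)$;*

*(ii) for every $\eta\ge1$, and every $A$ with continuous models that satisfies (a) near $\bar x$, Algorithm 1 converges locally with order $n+\alpha$ at $\bar x$.*

*In particular, if $n+\alpha\ge D-m+1$, then (i) and (ii) hold for almost every $y$.*

*Proof. The exceptional set.* Put $x^{(0)}:=x$ and $x^{(i)}:=f_i(x^{(i-1)})$. Let $S$ be a cell from Lemma 4, with parametrization $\chi$. Only points with $x\in\Omega$ are considered.

If $\dim S<m$, put $h(S)$ into $E$. This set is $\mathcal H^{t(D)}$-null, because $h$ is locally Lipschitz and $t(D)>m-1$.

If $\dim S\ge m$, choose for each $f_i$ a cell $\Sigma_i$ from Lemma 8, and consider

$$g:=\bigl(h,\ \operatorname{dist}(x^{(0)},\Sigma_1),\dots,\operatorname{dist}(x^{(q-1)},\Sigma_q)\bigr)\circ\chi .$$

Semialgebraic expansions of order $s$ are preserved under composition, since the germs are Lipschitz. By (a), $g$ therefore has one at every point. Put the image under $\pi g$ of its critical set into $E$. There are countably many choices of cells, and $t(\dim S)\le t(D)$. Theorem 1 gives $\mathcal H^{t(D)}(E)=0$.

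Let $y\notin E$, let $\bar x$ be a solution, and put $\bar w:=(\bar x,y-f(\bar x))$. Choose $S\ni\bar w$, write $\bar w=\chi(u)$, and take for $\Sigma_i$ the cell that Lemma 8 assigns to $\bar x^{(i-1)}$. Then $u$ is not critical for the corresponding $g$.

On $\mathcal L(u)$, the directional derivatives of the distance components are linear and nonnegative, so they vanish. The directional derivative of $\operatorname{dist}(\cdot,\Sigma_i)$ at a point of $\Sigma_i$ is the distance to its tangent space. Hence, for $l\in\mathcal L(u)$, the derivative of $x^{(i-1)}\circ\chi$ in the direction $l$ is tangent to $\Sigma_i$, for each $i$. By Lemma 8 and the chain rule, $h$ is strictly differentiable at $\bar w$ in the direction $D\chi(u)l$.

Since $\pi g'(u;\mathcal L(u))=\mathbb R^m$, we obtain $l_1,\dots,l_m\in T_{\bar w}S$ along which the strict derivatives of $h$ are the coordinate vectors. Put $\ell\tau:=\sum\tau_il_i$. Adding these increments one at a time shows that $\bar w$ is regular.

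*(i)* Let $y_1,y_2$ be near $y$, and let $x\in(f+F)^{-1}(y_1)$ be near $\bar x$. Apply Lemma 9 with the exact model $A(u,\cdot)=f$, with $u=x$, $w=(x,y_1-f(x))$ and target $y_2$. It gives a point of $(f+F)^{-1}(y_2)$ within $M\|y_1-y_2\|$ of $x$.

*(ii)* Lemma 9 with $w=\bar w$ and $u=x_0$ gives, for $x_0$ near $\bar x$,

$$\operatorname{dist}(0,\mathcal M(x_0))\le\|x_0-\bar x\|+M\|x_0-\bar x\|^s\le2\|x_0-\bar x\|.\tag{9}$$

Such small distances are attained, by closedness of $X$ and continuity of the models. So a step exists also when $\eta=1$.

After any step, the point $w_{k+1}:=(x_{k+1},\,y-A(x_k,x_{k+1}))$ lies in $X$, and (a) gives

$$\|h(w_{k+1})-y\|\le L\|d_k\|^s.\tag{10}$$

As long as $x_k$ and $x_{k+1}$ are near $\bar x$, the point $w_{k+1}$ is near $\bar w$. Lemma 9, with $w=w_{k+1}$ and $u=x_{k+1}$, then shows that the next step exists and that

$$\|d_{k+1}\|\le\eta ML\|d_k\|^s\le\tfrac14\|d_k\|.$$

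By (9) and induction, all iterates stay within $(1+\frac83\eta)\|x_0-\bar x\|$ of $\bar x$, so the argument applies at every step. Hence $x_k\to x^*$, with

$$\tfrac23\|d_k\|\le\|x_k-x^*\|\le\tfrac43\|d_k\|.\tag{11}$$

This gives the order of convergence. By (10) and closedness of $X$, the limit solves (1).

Finally, $t(D)\le m$ exactly when $s\ge D-m+1$. ∎

We now remove axiom (b). Assertion (i) is then false in general (Example 2), but convergence survives.

**Theorem 3.** *Let $f$ be locally Lipschitz. Let $A$ satisfy (a) and have semialgebraic models, all belonging to one semialgebraic family. Let $F$ have a closed semialgebraic graph of dimension $D\ge m$, and suppose that $n+\alpha>D-m+1$. There is a set $E\subset\mathbb R^m$ of Hausdorff dimension at most $t(D)<m$ such that, for every $y\notin E$ and every $\eta\ge1$, Algorithm 1 converges locally with order $n+\alpha$ at every solution of (1).*

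*Proof. Step 1: weak regularity.* For each cell $S$ of Lemma 4, consider $g:=(h,\operatorname{dist}(\cdot,S))$ on $\Omega\times\mathbb R^m$. By Lemma 6, applied with every $\delta>D$, the image under $h$ of its critical points in $S$ has dimension at most $t(D)$. Put these images into $E$.

If $\bar w\in S$ is not critical, then $\mathcal L(\bar w)\subset T_{\bar w}S$, as in the preceding proof. Let $\ell$ be a linear right inverse of $h'(\bar w;\cdot):\mathcal L(\bar w)\to\mathbb R^m$. Then

$$h'(\bar w;w-\bar w+\ell\tau)-h'(\bar w;w-\bar w)=\tau,$$

which implies (8). Thus, for $y\notin E$, every point of $X\cap h^{-1}(y)$ is weakly regular.

*Step 2: an estimate that is uniform along the solution set.* Fix a compact set $X_0\subset X\cap(\Omega\times\mathbb R^m)$. For each small dyadic $r$, use Lemma 1(i) to cover $X_0$ by $O(r^{-D})$ balls $\mathbb B_r(c)$ with centers $c=(u,z)\in X_0$.

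Put $Y_c:=h_u(X\cap\mathbb B_r(c))$. This set has diameter $O(r)$, by (a) and the Lipschitz continuity of $h$. Select, uniformly in the family, a semialgebraic right inverse $\sigma_c:Y_c\to X\cap\mathbb B_r(c)$ of $h_u$. Let $Z_c$ be the union of the boundary of $Y_c$ and the discontinuity set of $\sigma_c$. The sets $Z_c$ have dimension less than $m$ and belong to one semialgebraic family.

Fix an integer $\kappa$, and let $E_r$ be the union of the closed $\kappa r^s$-neighborhoods of the $Z_c$. By Lemma 1(i), $E_r$ is covered by $O(r^{-D+(1-s)(m-1)})$ balls of radius $O(r^s)$. For $t'>t(D)$, the sum of the $t'$th powers of their diameters is $O(r^{s(t'-t(D))})$, which is summable over dyadic $r$. The points lying in infinitely many $E_r$ therefore form a set of dimension at most $t(D)$. Add these sets to $E$, for all $\kappa$ and for a countable exhaustion by sets $X_0$.

Let $y\notin E$ and $K>0$. We claim that, for all sufficiently small dyadic $r$,

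$$w=(x,z)\in X_0,\quad\|h(w)-y\|\le Kr^s\quad\Longrightarrow\quad\operatorname{dist}(0,\mathcal M(x))\le2r.\tag{12}$$

Take $\kappa\ge K+(2^s+1)L$, and let $r$ be so small that $y\notin E_r$. Choose a ball $\mathbb B_r(c)$ containing $w$, and let $u$ be the first component of $c$. The ball $B':=\mathbb B_{\kappa r^s}(y)$ contains $h_u(w)\in Y_c$ and misses $Z_c$. Hence $B'\subset Y_c$, and $\sigma_c$ is continuous on $B'$.

On $\mathbb B_r(c)$ we have $\|h_x-h_u\|\le(2^s+1)Lr^s$. Thus $\tau\mapsto y+\tau-h_x(\sigma_c(\tau))$ maps $B'$ into itself. A fixed point gives $w'\in X\cap\mathbb B_r(c)$ with $h_x(w')=y$. This proves (12).

*Step 3: convergence.* Let $\bar x$ be a solution, and choose $X_0$ to be a neighborhood in $X$ of $\bar w=(\bar x,y-f(\bar x))$. Estimate (9) holds by Step 1, because $\rho(\bar w)=0$.

If $d_k=0$, the sequence is constant from then on, at a solution. Otherwise choose a dyadic $r$ with $\|d_k\|/(16\eta)<r\le\|d_k\|/(8\eta)$. By (10) and (12) with $K=L(16\eta)^s$, the next step exists and

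$$\|d_{k+1}\|\le2\eta r\le\tfrac14\|d_k\|,$$

as long as the iterates are near $\bar x$. As before, they remain near $\bar x$ and converge to a solution $x^*$, and (11) holds.

*Step 4: the order.* The point $w^*:=(x^*,y-f(x^*))$ is also weakly regular. Lemma 9 at $w^*$ gives, for large $k$,

$$\|d_{k+1}\|\le C\|d_k\|^s+o(\|w_{k+1}-w^*\|).$$

By (10), (11) and the Lipschitz continuity of $f$, we have $\|w_{k+1}-w^*\|\le C(\|d_{k+1}\|+\|d_k\|^s)$. Absorbing the term $o(\|d_{k+1}\|)$ yields $\|d_{k+1}\|=O(\|d_k\|^s)$, and (11) completes the proof. ∎

## 4. Application of $(n,\alpha)$-point-based Approximation

### 4.1. Smooth and composite functions

On a ball, the Taylor polynomials of degree $n$ of a $C^{n,\alpha}$ map form an $(n,\alpha)$-PBA. Indeed, (a) is Taylor's formula, and (b) holds because the coefficients are $\alpha$-Hölder functions of the base point. A locally Lipschitz semialgebraic map is its own PBA, of every order. Theorem 2(i) therefore contains both the theorem of Bates and Moreira, which was used in the proof, and the semialgebraic case of Ioffe's theorem [13].

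For equations one obtains a statement about Clarke's generalized Jacobian $\partial f$.

**Corollary 1.** *Let $f:\Omega\subseteq\mathbb R^p\to\mathbb R^m$, $p\ge m$, be as in Theorem 2. For all $y$ outside an $\mathcal H^{t(p)}$-null set and all $x\in f^{-1}(y)$, every matrix in $\partial f(x)$ has rank $m$.*

*Proof.* Take $F\equiv\{0\}$. The proof of Theorem 2 provides directions $l_1,\dots,l_m$ along which the strict derivatives of $f$ at $x$ are the coordinate vectors. Every limit of Jacobians at nearby points maps $l_i$ to the $i$th coordinate vector, and so does every convex combination of such limits. ∎

Consider now a function composed of $C^{1,1}$ maps, absolute values and maxima. Linearizing its smooth factors gives Griewank's piecewise linearization [23]. Locally this model satisfies (a) with $s=2$. In general it violates (b), because its kinks move with the base point. Theorem 2(ii) nevertheless gives local quadratic convergence at every solution, for almost every $y$, when $D\in\{m,m+1\}$. For square systems, a degree argument was used to solve these piecewise linear subproblems in [24].

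### 4.2. Application to normal maps

Let $\mathcal C\subseteq\mathbb R^m$ be nonempty, closed, convex and semialgebraic, with metric projector $\Pi$. Polyhedra, second-order cones and the positive semidefinite cone are examples. Let $G(x,\lambda)\in\mathbb R^m$ depend on $k\ge0$ additional unknowns $\lambda$.

**Corollary 2.** *Suppose that $G$ has an $(n,\alpha)$-PBA with semialgebraic models, and that $n+\alpha\ge k+1$. For almost every $y$, conclusions (i) and (ii) of Theorem 2 hold at every solution $(x,\lambda)$ of each of the problems*

$$y\in G(x,\lambda)+N_{\mathcal C}(x),\qquad\qquad y=G(\Pi(x),\lambda)+x-\Pi(x).$$

*Proof.* The graph of the normal cone mapping is parametrized by $x\mapsto(\Pi(x),x-\Pi(x))$. Thus $D=m+k$ in the first problem. In the second, $F\equiv\{0\}$ and again $D=m+k$. The normal map is the composition of the Lipschitz semialgebraic map $(x,\lambda)\mapsto(\Pi(x),\lambda,x-\Pi(x))$ with $(x',\lambda,z)\mapsto G(x',\lambda)+z$. Theorem 2 applies in both cases. ∎

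For $k=0$, every pair $(n,\alpha)$ qualifies. For $k=1$, the situation of continuation methods, Robinson's original case $n=\alpha=1$ lies exactly at the threshold.

## 5. Examples

The first example is a variant of Whitney's construction [10]. It shows that neither the threshold nor the Hausdorff exponent in Theorem 2 can be improved, even for polynomial models.

**Example 1.** Let $k:=D-m+1$ and $0<\lambda<1/2$. Enumerate $\{0,1\}^k$ as $c_0,\dots,c_{2^k-1}$. On the Cantor set $K\subset\mathbb R^k$ of all sums $\sum_{j\ge1}c_{i_j}\lambda^j$, define

$$\gamma\Bigl(\sum_jc_{i_j}\lambda^j\Bigr):=\sum_ji_j\lambda^{sj}.$$

If two codes first differ in position $j$, the points are at distance at least $\lambda^j(1-2\lambda)/(1-\lambda)$, while the values differ by $O(\lambda^{sj})$. By Whitney's extension theorem, $\gamma$ extends to a $C^{n,\alpha}$ function whose derivatives of orders $1,\dots,n$ vanish on $K$.

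On a large ball in $\mathbb R^k\times\mathbb R^{m-1}$, put $f(x',x''):=(\gamma(x'),x'')$. Let $F\equiv\{0\}$, and let $A$ be the Taylor model.

Each $y\in\gamma(K)\times[0,1]^{m-1}$ has a solution $\bar x$ with $\bar x'\in K$. The derivative there is not surjective, so $f^{-1}$ is not Lipschitz-like around $(y,\bar x)$. Changing one remote digit of $\bar x'$ gives starting points $x_0$ arbitrarily near $\bar x$ with $x_0'\in K$ and $\gamma(x_0')\ne y_1$. The first component of $A(x_0,\cdot)$ is then a constant different from $y_1$, so $\mathcal M(x_0)=\varnothing$. Both conclusions of Theorem 2 fail for these $y$.

- If $s<k$, take $\lambda=2^{-k/s}$. Then $\gamma(K)=[0,1]$, and failure occurs for a whole cube of right-hand sides.
- If $s\ge k$, the self-similar set $\gamma(K)$ has dimension $k\log2/(s\log(1/\lambda))$. As $\lambda\uparrow1/2$, the dimension of the above set of $y$ tends to $t(D)$.

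**Example 2.** Let $K\subset[0,1]$ be a Cantor set of positive measure. Denote its bounded gaps by $I_j$, with centers $c_j$ and lengths $\ell_j$. Put

$$b_j(v):=\max\{0,\ (\ell_j/4)^s-|v-c_j|\},\qquad f(v):=v+\sum_jb_j(v),\qquad F\equiv\{0\}.$$

Define $A(u,v):=v+b_j(v)$ if $u\in I_j$, and $A(u,v):=v$ if $u$ lies in no $I_j$.

If $b_j(v)\ne0$ and $u\notin I_j$, then $|u-v|\ge\ell_j/4$. Hence (a) holds with $L=1$. The function $f$ is Lipschitz, and each model has at most four affine pieces. Theorem 3 therefore applies.

On the other hand, $f$ is constant on an interval inside each gap, and these intervals accumulate at every point of $K$. Thus $f^{-1}$ fails to be Lipschitz-like around $(y,y)$ for every $y\in K$. So axiom (b) cannot be dropped from Theorem 2(i), however large $n$ is. In this example Theorem 3 covers a set of right-hand sides of positive measure for which the Lipschitz-like hypothesis is false.

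## 6. Concluding Remarks

For finite-dimensional problems with locally Lipschitz semialgebraic models and a closed semialgebraic graph of $F$, the number $n+\alpha$ plays two roles. It is the order of convergence of the extended Newton-type method. It also determines how large the set of irregular right-hand sides can be, exactly as the degree of smoothness does in the classical Morse–Sard theorem. Within this class, the Lipschitz-like hypothesis of [6] is guaranteed for almost every right-hand side if and only if $n+\alpha\ge D-m+1$.

Some restriction on the models is unavoidable, since $A(u,\cdot)=f$ is a PBA of every order for every function. Our results say nothing about a prescribed right-hand side, which may be exceptional. We have not decided whether convergence for almost every $y$ in Theorem 3 persists at the endpoint $n+\alpha=D-m+1$.
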